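\documentclass[11pt]{article}
\usepackage[left=0.9in,top=1in,right=0.9in,bottom=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\real}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sg}{\mathsf{g}}

\title{\LARGE\bf A Sharp Threshold for the Validity of the High-Resolution ODE Model of the Triple Momentum Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinary differential equation (ODE) models of accelerated optimization algorithms are derived for small stepsizes, whereas the algorithms run at large ones. We determine when the high-resolution ODE of the triple momentum (TM) method describes the method at its actual stepsize. Let $\kappa$ be the condition number and $\Lambda$ the normalized Lipschitz constant of the Hessian. We prove that the modeling error is at most $\kappa^{-1/2}\exp(C\Lambda^{1/3})$, for all time and in every dimension. The order $\kappa^{-1/2}$ is optimal, and the low-resolution ODE has error at least of order $\kappa^{-1/4}$. Once $\Lambda$ exceeds a constant multiple of $\log^3\kappa$, the worst-case error is of order one. The model therefore has a validity threshold, and its exact order is $\log^3\kappa$. Well above this threshold no algorithm with polynomially many queries can follow the ODE. The same threshold holds for Nesterov's method. Finally, with no bound on $\Lambda$, we show that the pointwise integral quadratic constraint (IQC) gives the exact exponent of the deterministic oracle complexity of solving a linear time-invariant ODE model to inverse-polynomial accuracy. For the TM model, the time span of $k$ iterations costs $e^{(2/5+o(1))k}$ gradient evaluations.
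\end{abstract}

\section{Introduction}

Continuous-time models have become a standard way to understand and design first-order optimization methods. They replace a recursion by a damped mechanical system, to which Lyapunov and frequency-domain tools apply. To transfer a conclusion about trajectories from the model to the algorithm, one needs the two to stay close. This is of particular interest for the triple momentum (TM) method~\cite{Scoy18}, whose rate $1-1/\sqrt\kappa$ is the best possible for smooth strongly convex costs in high dimension~\cite{DT22}.

Su, Boyd and Cand\`es~\cite{SBC16} obtained an ODE as the limit of Nesterov's accelerated gradient (NAG) method. Since such limits do not distinguish between momentum methods, Shi, Du, Jordan and Su~\cite{Shi22} kept one more term of the expansion and introduced high-resolution ODEs. Sun, George and Kia~\cite{SGK20} derived the high-resolution ODE of the TM method, proved its exponential stability, and observed in a numerical example that it follows the iterates closely. Further high-resolution frameworks appear in~\cite{Lu22,Mas25,WL26}. Recent work has also determined exact worst-case rates of momentum methods~\cite{PS26,PT26}.

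Much less is known about the distance between an algorithm and its model. The approximation theorems of~\cite{SBC16,Shi22} fix the cost and the time interval and let the stepsize tend to zero. The TM method, however, uses a stepsize close to $2/L$, where $L$ is the smoothness constant. At this stepsize the neglected terms need not be small. Moreover, Gronwall's inequality loses a factor $e^{C\sqrt\kappa}$ over the $\sqrt\kappa$ iterations needed to make progress. Orvieto and Lucchi~\cite{OL19} avoided this loss for gradient descent, using contraction. For the heavy-ball method they treated quadratic costs and their small perturbations, and left the strongly convex case open. Attia and Koren~\cite{AK21} showed that the iterates of the NAG method can be exponentially sensitive on convex costs with discontinuous Hessians. These works do not determine the class of costs on which the high-resolution model is accurate.

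In this paper, we determine this class in terms of the normalized Lipschitz constant $\Lambda$ of the Hessian. Let $\E(\kappa,\Lambda)$ be the worst relative distance between the TM iterates and the solution of the ODE of~\cite{SGK20}, over all times and all dimensions. Theorems~\ref{thm::upper} and~\ref{thm::lower} give
\begin{equation}\label{eq::main}
\E(\kappa,\Lambda)=\kappa^{-1/2+o(1)}\ \text{ if }\Lambda=o(\log^3\kappa),\qquad\quad
\E(\kappa,\Lambda)\asymp1\ \text{ if }\Lambda\ge C\log^3\kappa .
\end{equation}
The first statement justifies high-resolution modeling at the actual stepsize, and we show that it fails for every other limiting value of the gradient correction. The second is an obstruction for all algorithms: following the ODE to constant accuracy takes $\exp(c\min\{\Lambda^{1/3},\kappa^{1/4}\})$ queries. We then remove the bound on $\Lambda$. It was noted in~\cite{SGK20} that the pointwise integral quadratic constraint (IQC) test may be infeasible for the TM model. Theorem~\ref{thm::iqc} shows that the amount by which it fails is exactly the exponent of the cost of solving the model.

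Our proofs use several classical ideas. The weighted energy in Lemma~\ref{lem::stab} is a discrete relative of the approximate energies for weakly hyperbolic equations~\cite{CJS83}. The hard cost in Section~\ref{sec::lower} uses the resonance of the elastic pendulum~\cite{VG33}. That a varying Hessian can destabilize momentum is the idea behind~\cite{AK21}. Hiding a small bump between the queries is a standard device of information-based complexity~\cite{TWW88}. The necessity of small-gain conditions for time-varying perturbations is a familiar principle in robust control~\cite{Sha94}.

\emph{Notations}: The symbols $c$ and $C$ denote positive absolute constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. The Euclidean and operator norms are written $\|\cdot\|$. The class $\mathcal S_{M,L}$ consists of the $M$-strongly convex functions with $L$-Lipschitz gradient. We set $\kappa=L/M$ and assume throughout that $\kappa$ exceeds a sufficiently large absolute constant. For $f\in\mathcal S_{M,L}$ with minimizer $x^\star$, we use the standard inequalities
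\begin{subequations}
\begin{align}
f(x)&\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2,\label{eq::smooth}\\
\tfrac M2\|y-x^\star\|^2&\le f(y)-f(x^\star)\le\langle\nabla f(y),y-x^\star\rangle-\tfrac M2\|y-x^\star\|^2.\label{eq::convex}
\end{align}
\end{subequations}

\section{Problem definition}

Consider the minimization of $f\in\mathcal S_{M,L}$ over $\real^n$, starting from a point $x^\circ$.

\subsection{The TM Method and Its High-resolution ODE}

With $\rho=1-1/\sqrt\kappa$, the TM parameters are
\[
\alpha=\frac{1+\rho}{L},\qquad\beta=\frac{\rho^2}{2-\rho},\qquad\gamma=\frac{\beta}{1+\rho}.
\]
We also define
\[
h=\sqrt\alpha,\qquad\tau=\gamma h,\qquad a=\frac2{1+\beta},\qquad b=\frac{a(1-\beta)}h .
\]
As $\kappa\to\infty$, we have $h\sqrt L\to\sqrt2$, $\gamma\to1/2$, $a\to1$ and $b/\sqrt M\to3/\sqrt2$. In terms of a position $q_k$ and a velocity $p_k=(q_k-q_{k-1})/h$, the TM method is
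\begin{equation}\label{eq::TM}
y_k=q_k+\tau p_k,\qquad p_{k+1}=\beta p_k-hg_k,\qquad q_{k+1}=q_k+hp_{k+1},
\end{equation}
with $g_k=\nabla f(y_k)$. Its high-resolution ODE~\cite{SGK20} is
\begin{equation}\label{eq::ODE}
Y=q+\tau p,\qquad\dot p=-bp-a\nabla f(Y),\qquad\dot q=p .
\end{equation}
In~\cite{SGK20}, $q$ is written $\varepsilon$ and $b$ is written $2\sqrt\mu$. The low-resolution ODE has $\tau=0$ and $a=1$. The method also has an extrapolated output, which does not enter the dynamics and is not considered here. Both systems start \emph{from rest}, that is, with $q=x^\circ$ and $p=0$. Iteration $k$ corresponds to the time $t_k=kh$.

\subsection{The Modeling Error}

For $\Lambda\ge1$, let $\mathcal P(\kappa,\Lambda)$ be the set of problems $(f,x^\circ,R)$, in any dimension, such that $f\in\mathcal S_{M,L}$ is twice differentiable, $R>0$, and
\[
f(x^\circ)-f(x^\star)\le MR^2,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le\frac{\Lambda M}R\|x-y\|\quad\text{for all }x,y.
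\]
Our objective is to estimate the worst-case modeling error
\[
\E(\kappa,\Lambda)=\sup_{\mathcal P(\kappa,\Lambda)}\ \sup_{k\ge0}\ \frac{\|y_k-Y(t_k)\|}R .
\]
After translating and rescaling space, time and cost, we may assume that $M=1$, $L=\kappa$, $x^\star=0$ and $f(0)=0$. Then $h\asymp\tau\asymp1-\beta\asymp\kappa^{-1/2}$, $1\le h^2L\le2$ and $2\le b\le3$.

In our lower bounds, a \emph{query} at a point returns the value and all derivatives of $f$ there. Algorithms may be adaptive, and computation between queries is free. A randomized algorithm must succeed with probability at least $2/3$ on every problem.

\begin{rem}[Role of parameter $\Lambda$]
The parameter $\Lambda$ measures the variation of the Hessian over the length $R$, in units of $M$. It does not restrict the size of the Hessian. For example, $\Lambda$ stays bounded as $\kappa\to\infty$ for the sum of a stiff quadratic and a fixed smooth convex term, with $M$ and $R$ fixed. We do not assume that $\Lambda$ is small.
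\end{rem}

\section{Accuracy Analysis}

In this section we take $R=1$ and prove the first half of~\eqref{eq::main}. Since $\alpha\gamma/\beta=1/L$, eliminating $q_k$ from~\eqref{eq::TM} gives
\begin{equation}\label{eq::yrec}
y_k=y_{k-1}-\tfrac1Lg_{k-1}+\hat hp_k\quad(k\ge1),\qquad\hat h=\frac{2\rho h}{(1+\rho)(2-\rho)},
\end{equation}
for any sequence $g_k$. Thus the TM method maps $(y,p)=(y_{k-1},p_k)$ to
\begin{equation}\label{eq::map}
y^+=y-\tfrac1L\nabla f(y)+\hat hp,\qquad p^+=\beta p-h\nabla f(y^+).
\end{equation}

\begin{lem}[Discrete energy]\label{lem::energy}
There is $c_*\in[1/4,1]$, depending only on $\kappa$, such that
\[
V_f(y,p)=f(y)-\tfrac1{2L}\|\nabla f(y)\|^2+c_*\|p\|^2
\]
satisfies $V_f(y^+,p^+)\le V_f(y,p)-ch\|p\|^2$ for all $f\in\mathcal S_{1,\kappa}$ and all $y,p$.
\end{lem}
\begin{proof}
Let $F=f-\|\nabla f\|^2/(2L)$, $g^+=\nabla f(y^+)$, $\beta_1=\rho/(2-\rho)$ and $\beta_2=\beta_1-\beta>0$. Applying~\eqref{eq::smooth} with base point $y^+$ yields
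\begin{equation}\label{eq::F}
F(y^+)-F(y)\le\hat h\langle g^+,p\rangle-\tfrac1L\|g^+\|^2=\frac{\beta_1^2\|p\|^2-\|p^++\beta_2p\|^2}{1+\rho}.
\end{equation}
We have $\|p^++\beta_2p\|^2\ge(1-\beta_2)(\|p^+\|^2-\beta_2\|p\|^2)$. With $c_*=(1-\beta_2)/(1+\rho)$, the decrease of $V_f$ is therefore at least
\[
\frac{(1-\beta_2)^2-\beta_1^2}{1+\rho}\|p\|^2=\frac{(1-\rho)(1+\beta)}{1+\rho}\|p\|^2.\qedhere
\]
\end{proof}

Exponential convergence of both systems is known~\cite{Scoy18,SGK20}. We need it with constants that do not depend on $\kappa$.

\begin{lem}[Uniform decay]\label{lem::decay}
If $f\in\mathcal S_{1,\kappa}$ and $f(x^\circ)\le1$, then
\[
\|y_k\|+\|p_k\|+h\|g_k\|+\frac{\|y_{k+1}-y_k\|}h\le Ce^{-ct_k},\qquad
\|Y\|+\|p\|+h\|\nabla f(Y)\|+\|\dot Y\|\le Ce^{-ct}.
\]
\end{lem}
\begin{proof}
Let $V_k=V_f(y_{k-1},p_k)$ for $k\ge1$. By~\eqref{eq::smooth}, $\|\nabla f\|^2\le2Lf$, so $V_k\ge c_*\|p_k\|^2$ and $V_1\le C$. Lemma~\ref{lem::energy} shows that $V_k$ is nonincreasing and that $h\sum_{j\ge k}\|p_j\|^2\le CV_k$. Since $h\|g_k\|\le\|p_k\|+\|p_{k+1}\|$, we also have $\frac12\|y_k\|^2\le f(y_k)\le CV_k$. By~\eqref{eq::convex} and Young's inequality,
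\begin{align*}
\langle q_{k+1},p_{k+1}\rangle-\langle q_k,p_k\rangle
&=h\|p_{k+1}\|^2-(1-\beta)\langle q_k,p_k\rangle-h\langle y_k,g_k\rangle+\tau h\langle p_k,g_k\rangle\\
&\le-hf(y_k)+Ch(\|p_k\|^2+\|p_{k+1}\|^2).
\end{align*}
Summation gives $h\sum_{j\ge k}f(y_j)\le CV_k$, and hence $h\sum_{j>k}V_j\le CV_k$. So $V_k$ halves every $\lceil2C/h\rceil$ steps. Together with~\eqref{eq::yrec}, this proves the first estimate.

For the ODE, let $g=\nabla f(Y)$ and $V=af(Y)+\frac12(1-b\tau)\|p\|^2$. Then $\dot Y=(1-b\tau)p-a\tau g$, and
\[
\dot V=-a^2\tau\|g\|^2-b(1-b\tau)\|p\|^2,\qquad
\tfrac{d}{dt}\langle q,p\rangle\le-f(Y)+C\|p\|^2+\tau^2\|g\|^2 .
\]
It follows that $\int_t^\infty V\le CV(t)$, and we conclude in the same way.
\end{proof}

The next lemma replaces Gronwall's inequality. Its exponent depends on the cube root of the speed of the Hessian and does not involve $L$.

\begin{lem}[Stability under a moving Hessian]\label{lem::stab}
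Let $I\preceq H_k\preceq LI$ be symmetric matrices. Suppose that $1/h\ge w_0\ge w_1\ge\dots\ge0$ and $\|H_k-H_{k-1}\|\le hw_{k-1}^3$. If~\eqref{eq::TM} holds with $q_0=p_0=0$ and $g_k=H_ky_k+\phi_k$, then
\[
\sup_k\|H_k^{1/2}y_k\|\le C\exp\Big(Ch\sum_jw_j\Big)\,h\sum_j\|\phi_j\| .
\]
\end{lem}
\begin{proof}
Let $z_k=(y_k,p_{k+1})$, and define the seminorms
\[
|(y,p)|_k^2=\tfrac12y^\top(H_k-H_k^2/L)y+c_*\|p\|^2+w_k^2\|y\|^2 .
\]
Passing from $H_{k-1}$ to $H_k$ changes the first term by at most $\frac32hw_{k-1}^3\|y\|^2$. Hence $|z|_k\le(1+hw_{k-1})|z|_{k-1}$.

Let $z^+$ be the image of $z_{k-1}$ under~\eqref{eq::map} for the cost $\frac12y^\top H_ky$. By Lemma~\ref{lem::energy}, this map does not increase the sum of the first two terms of $|\cdot|_k^2$. It also satisfies $\|y^+\|\le\|y\|+\hat h\|p\|$. Therefore $|z^+|_k\le(1+Chw_k)|z_{k-1}|_k$.

By~\eqref{eq::yrec},
\[
z_k-z^+=\big(-v/L,\ hH_kv/L-h\phi_k\big),\qquad v=(H_{k-1}-H_k)y_{k-1}+\phi_{k-1}.
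\]
Thus $|z_k-z^+|_k\le Ch(\|v\|+\|\phi_k\|)$. Since $hw_{k-1}\le1$, we have $\|v\|\le w_{k-1}|z_{k-1}|_{k-1}+\|\phi_{k-1}\|$. Altogether,
\[
|z_k|_k\le(1+Chw_{k-1})|z_{k-1}|_{k-1}+Ch(\|\phi_{k-1}\|+\|\phi_k\|),\qquad|z_0|_0\le h\|\phi_0\| .
\]
This gives the stated bound for $|z_k|_k$, and so for $\|p_k\|$. To finish, use $y_k^\top H_ky_k\le2|z_k|_k^2+h^2\|H_ky_k\|^2$ and $h\|H_ky_k\|\le\|p_k\|+\|p_{k+1}\|+h\|\phi_k\|$.
\end{proof}

The high-resolution term enters the next lemma twice. It makes the model consistent to second order, and it damps the fast modes before their errors accumulate.

\begin{lem}[Scalar quadratic costs]\label{lem::scalar}
For $\lambda\in[1,L]$, let $\Phi_k(\lambda)$ and $\Phi(t,\lambda)$ be the outputs $y_k$ and $Y(t)$ for $f(y)=\lambda y^2/2$ and $x^\circ=1$. Then $|\Phi_k(\lambda)-\Phi(t,\lambda)|\le Ch\sqrt\lambda$ whenever $t\ge0$ and $|t-t_k|\le h$.
\end{lem}
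\begin{proof}
The ODE reads $\ddot q+(b+a\tau\lambda)\dot q+a\lambda q=0$. For $4\le\lambda\le L$, its damping ratio $(b+a\tau\lambda)/(2\sqrt{a\lambda})$ is at most $0.6$. For $1\le\lambda\le4$, its coefficients lie in a fixed compact subset of $(0,\infty)^2$. In both cases,
\begin{equation}\label{eq::deriv}
|q^{(j)}(t)|\le C\lambda^{j/2}e^{-c(1+h\lambda)t},\qquad0\le j\le4 .
\end{equation}
In particular $|\partial_t\Phi|\le C\sqrt\lambda$, so it suffices to treat $t=t_k$.

Recursion~\eqref{eq::TM} is equivalent to
\[
\frac{q_{k+1}-2q_k+q_{k-1}}{h^2}+b\,\frac{q_{k+1}-q_{k-1}}{2h}+ag_k=0,\qquad y_k=q_k+\gamma(q_k-q_{k-1}).
\]
Insert $\bar q_k=q(t_k)$ for $k\ge0$ and $\bar q_{-1}=1$, and call the resulting output $\bar y_k$. Then $\bar y_0=1$, and $|\bar y_k-\Phi(t_k,\lambda)|\le h^2\max_{[t_{k-1},t_k]}|\ddot q|$ for $k\ge1$. By Taylor's formula and~\eqref{eq::deriv}, the recursion holds with $g_k=\lambda\bar y_k+\phi_k$, where
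\[
|\phi_0|\le C\lambda,\qquad|\phi_k|\le Ch^2\lambda^2e^{-c(k-1)h^2\lambda}\quad(k\ge1).
\]
Since $h^2\lambda\le2$, we get $h\sum_k|\phi_k|\le Ch\lambda$. Lemma~\ref{lem::stab} with $w_k=0$ gives $|\bar y_k-\Phi_k(\lambda)|\le Ch\sqrt\lambda$. The remaining error $|\bar y_k-\Phi(t_k,\lambda)|\le Ch^2\lambda$ obeys the same bound.
\end{proof}

\begin{thm}[Accuracy of the high-resolution model]\label{thm::upper}
(a) For every $\Lambda\ge1$,
\[
c\,\kappa^{-1/2}\le\E(\kappa,\Lambda)\le\min\big\{C,\ \kappa^{-1/2}e^{C\Lambda^{1/3}}\big\}.
\]
(b) Fix $\gamma'\ge0$ with $\gamma'\ne1/2$. Replace $\tau$ by $\gamma'h$ in~\eqref{eq::ODE}, and either keep $a$ or replace it by $1$. For all sufficiently large $\kappa$, the error of this model on quadratic costs is at least $c(\gamma')\kappa^{-1/4}$, where $c(\gamma')>0$. This includes the low-resolution ODE.
\end{thm}
\begin{proof}
(a) Lemma~\ref{lem::decay} gives $\E\le C$. For the other upper bound, let $H=\nabla^2f(0)$ and $N(t)=\nabla f(Y(t))-HY(t)$. Since $\dot N=(\nabla^2f(Y)-H)\dot Y$, Lemma~\ref{lem::decay} gives
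\[
\|N(0)\|+\int_0^\infty\|\dot N\|\,dt\le C\Lambda .
\]
Taylor's formula also gives $\|H^{1/2}x^\circ\|^2\le C\Lambda$.

Let $\tilde y_k$ be the output of~\eqref{eq::TM}, from rest at $x^\circ$, with $g_k=H\tilde y_k+N(t_k)$. A constant force $N$ shifts the equilibrium of either linear system to $-H^{-1}N$. Write $dN$ for the measure $\dot N\,ds$ plus an atom $N(0)$ at $s=0$. By superposition,
\begin{align*}
Y(t_k)&=\Phi(t_k,H)x^\circ+\int_{[0,t_k]}\big(\Phi(t_k-s,H)-I\big)H^{-1}dN(s),\\
\tilde y_k&=\Phi_k(H)x^\circ+\int_{[0,t_k]}\big(\Phi_{k-\lceil s/h\rceil}(H)-I\big)H^{-1}dN(s).
\end{align*}
Diagonalizing $H$ and applying Lemma~\ref{lem::scalar}, we obtain
\begin{equation}\label{eq::tilde}
\|\tilde y_k-Y(t_k)\|\le Ch\Lambda .
\end{equation}

Next, let $H_k=\int_0^1\nabla^2f(sy_k+(1-s)Y(t_k))\,ds$. The difference $y_k-\tilde y_k$ is the output of~\eqref{eq::TM} with zero initial state and input
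\[
\nabla f(y_k)-H\tilde y_k-N(t_k)=H_k(y_k-\tilde y_k)+\phi_k,\qquad\phi_k=(H_k-H)(\tilde y_k-Y(t_k)).
\]
By Lemma~\ref{lem::decay}, $\|H_k-H\|\le C\Lambda e^{-ct_k}$ and $\|H_{k+1}-H_k\|\le Ch\Lambda e^{-ct_k}$. Hence $h\sum\|\phi_k\|\le Ch\Lambda^2$, and we can take $w_k=(C\Lambda e^{-ct_k})^{1/3}$. These weights satisfy $h\sum w_k\le C\Lambda^{1/3}$. If $hw_0\le1$, Lemma~\ref{lem::stab} yields $\|y_k-\tilde y_k\|\le Ch\Lambda^2e^{C\Lambda^{1/3}}$. With~\eqref{eq::tilde}, this proves the bound. If $hw_0>1$, then $\Lambda^{1/3}\ge c\sqrt\kappa$, and the bound follows from $\E\le C$.

For the lower bound, take $f(y)=Ly^2/2$ and $x^\circ=L^{-1/2}$. By~\eqref{eq::yrec}, $y_1=-2\rho x^\circ/(2-\rho)$. The energy of the ODE decreases, so $|Y(h)|\le x^\circ$. The error is thus at least $x^\circ/2$.

(b) Take $f(y)=y^2/(2h)$ and $x^\circ=\sqrt h$. The modified model oscillates with frequency $(1+o(1))h^{-1/2}$ and decays at the rate $(b+\gamma')/2+o(1)$. Its period is much longer than $h$ and much shorter than $1$. Therefore
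\[
\max_{1\le t_k\le2}|Y(t_k)|=(1+o(1))\sqrt h\,e^{-(b+\gamma')/2}.
\]
The same formula with $\gamma'=1/2$ holds for~\eqref{eq::ODE} and, by Lemma~\ref{lem::scalar}, for $y_k$. The two maxima differ by at least a constant multiple of $\sqrt h\asymp\kappa^{-1/4}$.
\end{proof}

\section{Breakdown Analysis}\label{sec::lower}

We now show that the cube root in Theorem~\ref{thm::upper} cannot be improved. The hard cost has four coordinates. The first oscillates rapidly and drives the second into parametric resonance. When the second becomes large, it pushes the third, which then drifts a distance of order one. The fourth is a clock that decides when the resonance is triggered. In this section, numerical subscripts denote coordinates.

Fix a smooth compactly supported $\chi_0$ that equals $1$ on $[-2,2]^2$. For a small fixed $e_0>0$, the function
\[
\Psi(Z_1,Z_2)=2Z_1^2+\tfrac12Z_2^2+\tfrac{e_0}2Z_1Z_2^2\chi_0(Z_1,Z_2)
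\]
satisfies $\nabla^2\Psi\succeq\frac12I$. For small $e_0$, the Mathieu equation
\begin{equation}\label{eq::mathieu}
\frac{d^2U}{d\theta^2}+(1+e_0\cos2\theta)U=0
\end{equation}
lies in its first instability region~\cite{MW66}. Thus there are $\nu>0$ and a smooth, real, invertible, $2\pi$-periodic matrix $F(\theta)$ such that $F(\theta)\operatorname{diag}(e^{\nu\theta},e^{-\nu\theta})$ is a fundamental matrix for $(U,dU/d\theta)$.

Let $\eta\in(0,1/6)$ be a small constant, fixed in Lemma~\ref{lem::amp}. Let $\psi$ be a smooth convex function that vanishes on $(-\infty,0]$ and satisfies $0<\psi'\le1$, $\psi''\le\eta$ and $|\psi'''|\le1$ on $(0,\infty)$. For a large $\omega\le\kappa^{1/4}$, define
\begin{equation}\label{eq::f0}
f_0(x)=\Psi(\omega x_1,\omega x_2)+\sum_\pm\psi(\pm\omega x_2-\omega x_3-\eta^2)+x_3^2+x_4^2,\qquad x^\circ=(1/\omega,0,0,1).
\end{equation}
Then $2I\preceq\nabla^2f_0\preceq C\omega^2I$, and $\nabla^2f_0$ is $C\omega^3$-Lipschitz. The minimizer is $0$, and $f_0(x^\circ)=3$. We take $R=2$, which only changes the constants in Lemma~\ref{lem::decay}.

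We treat the algorithm and the model together. A \emph{motion} $(q,p,y,g)(t)$ starts from rest at $x^\circ$ and is of one of two kinds. It is either a solution of~\eqref{eq::ODE}, with $y=Y$ and $g=\nabla f(Y)$, or a run of~\eqref{eq::TM}, with $q,p$ interpolated linearly and $y,g$ held constant on $[t_k,t_{k+1})$. Each coordinate of a motion satisfies, almost everywhere,
\begin{equation}\label{eq::slow}
|\dot q_i-p_i|\le Ch(|p_i|+|g_i|),\qquad|\dot p_i+g_i|+h^{-1}|y_i-q_i|\le C(|p_i|+h|g_i|).
\end{equation}
Let $Q=\omega q$, $Z=\omega y$ and $G=g/\omega$. Along a motion, a prime denotes the derivative in the fast time $s=\omega t$. Since $h\omega^2\le2$,
\begin{equation}\label{eq::fast}
|Q_i'-p_i|+|p_i'+G_i|+|Z_i-Q_i|\le\frac C\omega(|p_i|+|G_i|).
\end{equation}
Define an amplitude $A$, a phase $\theta$ and a vector $u=(u_+,u_-)$ by
\[
Q_1=A\cos2\theta,\qquad p_1=-2A\sin2\theta,\qquad(Q_2,p_2)^\top=F(\theta)u .
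\]
For $f_0$ we have $|G_1-4Z_1|\le CZ_2^2$ and $|G_2|\le C|Z_2|$. So~\eqref{eq::fast} gives $|Z_2|\le C\|u\|$. As long as $|A-1|\le1/2$ and $|Z_2|\le1$, it also gives
\begin{equation}\label{eq::pump}
|A'|+|\theta'-1|\le C(Z_2^2+1/\omega),\qquad|Z_1-A\cos2\theta|\le C/\omega .
\end{equation}
In either motion for $f_0$, coordinates $2$ and $3$ vanish identically. The next lemma shows that an exponentially small disturbance changes the outcome.

\begin{lem}[Amplification]\label{lem::amp}
There are absolute constants $\eta,c_0>0$ such that the following holds for all large $\omega$. Consider a motion for a cost $f\in\mathcal S_{1,\kappa}$ with minimizer $0$ and $f(x^\circ)-f(0)\le4$. Suppose that $g=\nabla f_0(y)$ on $[t_*,1]$ for some $t_*\le2\eta$, and that at time $t_*$
\begin{equation}\label{eq::seed}
|A-1|\le\tfrac12\sqrt\eta,\qquad q_3=p_3=0,\qquad|u_-|\le u_+,\qquad e^{-\nu\eta\omega/4}\le u_+\le1/\omega .
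\end{equation}
Then $|y_3(t)|\ge c_0$ for some $t\le1$.
\end{lem}
\begin{proof}
\emph{Step 1: resonance.} In this step the constants do not depend on $\eta$. Let $s_0=\omega t_*$. Let $s_1$ be the first later fast time at which $u_+=\eta$, or $|A-1|=\sqrt\eta$, or $s=3\eta\omega$. The terms of~\eqref{eq::f0} containing $\psi$ contribute at most $2\eta|Z_2|$ to $|G_2|$. Hence, while $\|u\|\le2\eta$ and $s\le s_1$, \eqref{eq::fast} and~\eqref{eq::pump} give
\[
|Q_2'-p_2|+|p_2'+(1+e_0\cos2\theta)Q_2|\le C(\sqrt\eta+1/\omega)\|u\| .
\]
By the definition of $F$ and the bound on $|\theta'-1|$, it follows that
\[
\|u'-\operatorname{diag}(\nu,-\nu)u\|\le\tfrac\nu4\|u\|
\]
when $\eta$ is small and $\omega$ is large. In particular $(u_+^2-u_-^2)'\ge0$. So $|u_-|\le u_+$ and $\|u\|<2\eta$ persist on $[s_0,s_1]$, and there
\begin{equation}\label{eq::growth}
\nu/2\le u_+'/u_+\le2\nu .
\end{equation}
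Consequently $\int_{s_0}^{s_1}Z_2^2\,ds\le C\eta^2$, and~\eqref{eq::pump} gives $|A-1|\le\frac12\sqrt\eta+C\eta<\sqrt\eta$. The case $s_1=3\eta\omega$ would give $u_+(s_1)\ge e^{\nu\eta\omega/4}>\eta$, which is impossible. Therefore $u_+(s_1)=\eta$, and $s_1-s_0\ge\log(\eta\omega)/(2\nu)$.

On $[s_1-1,s_1]$ we have $\|(Q_2,p_2)\|\asymp\eta$, $Q_2'=p_2+O(\eta/\omega)$ and $|p_2'|\le C\eta$. Thus either $|Q_2(s_1)|$ is of order $\eta$, or $Q_2$ moves monotonically with speed of order $\eta$ on an interval of constant length. In both cases, for small $\eta$,
\begin{equation}\label{eq::large}
|Z_2|\ge c\eta\ge3\eta^2\quad\text{on a subinterval of $[s_1-1,s_1]$ of length $c$.}
\end{equation}
We now fix $\eta$.

\emph{Step 2: the push.} We have
\[
G_3=2Z_3/\omega^2-\Gamma,\qquad\Gamma=\sum_\pm\psi'(\pm Z_2-Z_3-\eta^2)\in[0,2].
\]
By~\eqref{eq::growth}, there is a constant $S\ge1$ such that $|Z_2|\le\eta^2$ on $[s_0,s_1-S]$. This interval is nonempty for large $\omega$. On it, $|G_3|\le3|Z_3|$, so~\eqref{eq::fast} and Gronwall's inequality give $Q_3=p_3=0$.

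On $[s_1-S,s_1]$ the same inequalities show that $Q_3$, $p_3$ and $Z_3$ are bounded. With $\mathcal I=\int_{s_1-S}^{s_1}\Gamma\,ds$, they then give
\[
p_3(s_1)=\mathcal I+O(1/\omega),\qquad Z_3\le S\mathcal I+O(1/\omega)\ \text{ on }[s_1-S,s_1].
\]
If $S\mathcal I\le\eta^2/2$, then $Z_3\le\eta^2$, and~\eqref{eq::large} implies $\mathcal I\ge c\psi'(\eta^2)$. Hence $\mathcal I$ is bounded below in every case, and $p_3(s_1)\ge c_1$ for a constant $c_1>0$.

\emph{Step 3: the drift.} We return to the time $t$. By Lemma~\ref{lem::decay}, $|y_3|+|p_3|\le C$. Also $g_3=2y_3-\omega\Gamma\in[-C\omega,C]$. So~\eqref{eq::slow} gives
\[
\dot p_3\ge-C,\qquad\dot q_3\ge p_3-C/\omega,\qquad|y_3-q_3|\le Ch .
\]
Thus $p_3\ge c_1/2$ on an interval of constant length $c_2\le1/2$ that starts at $s_1/\omega\le1/2$. Over this interval $y_3$ increases by at least $c_1c_2/4$. The claim follows with $c_0=c_1c_2/8$.
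\end{proof}

\begin{thm}[Breakdown above the threshold]\label{thm::lower}
Let $\Lambda\ge C\log^3\kappa$ and $\omega_*=\min\{\Lambda^{1/3},\kappa^{1/4}\}$. The following statements hold already for the infinitely differentiable four-dimensional problems in $\mathcal P(\kappa,\Lambda)$.

(a) The modeling error satisfies $\E(\kappa,\Lambda)\ge c$.

(b) Every deterministic or randomized algorithm that returns a curve within distance $cR$ of $Y$ on $[0,M^{-1/2}]$ needs at least $e^{c\omega_*}$ queries.

(c) There are two costs $f_0,f_1$, a common starting point and an index $k$ with the following properties. The costs agree outside the ball of radius $e^{-c\omega_*}R$ around the $k$th TM iterate for $f_0$. Yet their TM iterates differ by at least $cR$ at some time in $[0,M^{-1/2}]$.
\end{thm}
\begin{proof}
Let $\omega$ be a small constant multiple of $\omega_*$, and let $\delta=e^{-\nu\eta\omega/16}$. If the constant in the hypothesis is large enough, then $\delta\le h^2$. We will add to $f_0$ perturbations whose second derivatives are $O(\delta)$, whose third derivatives are $O(1)$, and which vanish near $0$ and $x^\circ$. All the resulting problems lie in $\mathcal P(\kappa,\Lambda)$, with $R=2$.

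We first examine the clock. Let $\ddot v+b\dot v+2v=0$, with $v(0)=1$ and $\dot v(0)=0$. Since $2\le b\le3$, we have $\dot v\le-ct$ on $[0,1]$. The perturbations change $g_4=2y_4$ by $O(\delta^2)$. So Gronwall's inequality gives $|y_4-v|+|p_4-\dot v|\le Ch$ on $[0,1]$, for both kinds of motion. Thus $y_4$ decreases with speed between $c$ and $C$ on $[\eta/2,1]$, where for the TM method speed means the difference quotient over one step. Before time $\eta/2$, it exceeds $y_4(\eta)$ by a constant.

Next we select a favorable phase. The growing solution of~\eqref{eq::mathieu} oscillates, by Sturm comparison. So there is $\theta_0$ at which the first column of $F$ is a positive multiple of $(0,1)^\top$. By continuity, there is $c_3>0$ such that
\begin{equation}\label{eq::cone}
|\theta-\theta_0|\le c_3\ (\mathrm{mod}\ 2\pi)\ \text{ and }\ |Q_2|\le c_3p_2
\quad\Longrightarrow\quad|u_-|\le u_+\asymp p_2 .
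\end{equation}
By~\eqref{eq::pump}, each motion for $f_0$ has $|A-1|\le C\eta\le\sqrt\eta/4$ up to time $2\eta$, with $C$ independent of $\eta$. It also has an interval $I\subset[\eta,3\eta/2]$ of length $c/\omega$ on which $|\theta-\theta_0|\le c_3/2$ modulo $2\pi$.

(b) During $I$, the clock of the ODE sweeps $J\ge c/(\omega\delta)$ disjoint intervals $(v_j,v_j+\delta)$. Let $\chi_1\ge0$ be smooth, with integral $1$ and compact support in $(0,1)$. Let $\chi_2$ be smooth and compactly supported, with $\chi_2(x)=x$ on $[-1,1]$ and $|\chi_2'|\le1$. Define
\[
f_j(x)=f_0(x)-\delta^3\chi_1\Big(\frac{x_4-v_j}\delta\Big)\chi_2\Big(\frac{x_2}\delta\Big),\qquad1\le j\le J .
\]
The solution for $f_j$ agrees with that for $f_0$ until the clock enters the $j$th interval. The clock crosses it in a time of order $\delta$ and does not return before time $1$.

During the crossing, and as long as $|y_2|\le\delta$, we have $g_2=-\delta^2\chi_1+O(\omega^2|y_2|)$. Since $\omega^2\delta$ is small, Gronwall's inequality gives $|p_2|+|y_2|\le C\delta^3$ and $|q_2|\le C\delta^4$ throughout the crossing. Integrating the equation for $p_2$ then gives $p_2\asymp\delta^3$ at the exit time. Meanwhile coordinate $3$ stays at zero, and $A$ and $\theta$ change by $O(\omega\delta)$. By~\eqref{eq::cone}, condition~\eqref{eq::seed} holds at the exit time. Lemma~\ref{lem::amp} shows that the solutions for $f_0$ and $f_j$ are at distance at least $c_0$ at some time in $[0,1]$.

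Now run an algorithm with at most $m$ queries on $f_0$. The supports of the functions $f_j-f_0$ are disjoint, so one of them is queried with probability at most $m/J$. Unless this happens, the algorithm returns the same curve for $f_0$ and $f_j$. No curve is within $c_0/3$ of both solutions. Adding the two success probabilities gives $4/3\le1+m/J$. Hence $m\ge J/3\ge e^{c\omega_*}$.

(a) The piecewise constant interpolation of the TM iterates uses at most $1/h+1$ queries on $[0,1]$. By Lemma~\ref{lem::decay}, it is within $(\E+Ch)R$ of $Y$. Since $1/h+1<e^{c\omega_*}$, part~(b) gives $\E+Ch\ge c$.

(c) Consider the TM motion for $f_0$, and choose $t_k\in I$. Let
\[
f_1(x)=f_0(x)-\delta^2x_2\,\chi_3\big((x-y(t_k))/\delta\big),
\]
where $\chi_3$ is smooth, supported in the unit ball, and equal to $1$ near $0$. The clock moves by at least $ch$ per step, and $\delta\le h^2$. So no other iterate up to time $1$ meets the support of the perturbation. At time $t_{k+1}$ we have $p_2=h\delta^2$ and $Q_2=h\omega p_2$. Hence~\eqref{eq::cone} gives~\eqref{eq::seed}, and Lemma~\ref{lem::amp} applies.
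\end{proof}

\begin{rem}[Models of higher resolution]
Part~(b) shows that a better integrator does not remove the threshold, and part~(c) restricts better models. Consider any ODE that uses $f$ only through its derivatives along the solution curve, as the models of~\cite{Lu22,WL26} do. If its curve for $f_0$ misses the ball in part~(c), that curve is also its solution for $f_1$, and the model fails on one of the two costs. To be accurate even to a small constant, a model must therefore pass within $e^{-c\omega_*}R$ of that iterate. For $\Lambda/\log^3\kappa\to\infty$, this distance is smaller than every power of the normalized stepsize.
\end{rem}

\begin{rem}[The NAG method]
The upper bound in Theorem~\ref{thm::upper}(a) and all of Theorem~\ref{thm::lower} also hold for~\eqref{eq::TM} and~\eqref{eq::ODE} with the NAG parameters $\alpha=1/L$ and $\beta=\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. In this case~\eqref{eq::yrec} holds with $\hat h=\beta h$. The middle expression in~\eqref{eq::F} is at most $\frac12(\beta^2\|p\|^2-\|p^+\|^2)$, so Lemma~\ref{lem::energy} holds with $c_*=1/2$. The rest of these proofs is unchanged.
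\end{rem}

\section{Complexity Analysis via IQC}

Without a bound on $\Lambda$, we can identify the exponent of the cost of solving the ODE exactly. The result applies to all linear time-invariant models
\begin{equation}\label{eq::LTI}
\dot\xi=(\sA\otimes I_n)\xi+(\sB\otimes I_n)\nabla f(y),\qquad y=(\sC\otimes I_n)\xi ,
\end{equation}
where $(\sA,\sB,\sC)$ is a real single-input single-output system of any order. We assume that $(\sA,\sC)$ is observable, that $\det\sA=0$, and that $\sA_\lambda=\sA+\lambda\sB\sC$ is Hurwitz for $\lambda\in[M,L]$.

As in~\cite{MJ20}, we measure the time scale by the size of the eigenvalues. Let $\Omega$ be the largest spectral radius of $\sA_\lambda$ over $\lambda\in[M,L]$. Let $-r$ be the largest real part of an eigenvalue of $\sA_\lambda$ over $\lambda\in[2M,L-M]$, and put $P=\kappa\Omega/r$. With $\ell=(L+M)/2$ and $d=(L-M)/2$, define
\[
G_\lambda(s)=-\sC(sI-\sA_\lambda)^{-1}\sB,\qquad m(x)=\sup_{\re s=x}d\,|G_\ell(s)|,\qquad\sigma=\inf\{x\ge0:m(x)\le1\}.
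\]
The condition $m(x)<1$ is the circle criterion with an allowed growth rate $x$. It is the frequency-domain form of the pointwise IQC test~\cite{LRP16} used in~\cite{SGK20}. Thus $\sigma$ measures how far that test is from certifying stability.

The computational task is as follows. We are given an initial state $\xi(0)$, not necessarily at rest, a time $T\in[1/\Omega,1/r]$, and $R$ such that $\|y-x^\star\|\le R$ and $\|\dot y\|\le\Omega R$ on $[0,T]$. We must return $y(T)$ to within $\epsilon R$, for every $f\in\mathcal S_{M,L}$ consistent with these bounds.

In the next two lemmas and in the proof of Theorem~\ref{thm::iqc}, we rescale so that $M=\Omega=1$. We write $X\lesssim Y$ for $X\le P^CY$, and note that $d,T,1/r\le P$. Let $\sg_\lambda(t)=-\sC e^{\sA_\lambda t}\sB$ and $\sg=\sg_\ell$. The symbol $*$ denotes convolution over $[0,t]$.

\begin{lem}[Bounds independent of the order]\label{lem::kernel}
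For $\lambda\in[2,\kappa-1]$ and $t\ge0$, we have $|\sg_\lambda(t)|+|\dot\sg_\lambda(t)|\le CTe^{t/(2T)}$. Moreover, $d|G_\ell(s)|\le1/2$ for $|s|\ge5$, so that $\sigma\le5$. Finally,
\[
m(\sigma+1/T)\le2^{-1/(5T)},\qquad\text{and}\qquad m(\sigma-1/T)\ge2^{1/(5T)}\ \text{ if }\sigma T\ge1 .
\]
\end{lem}
\begin{proof}
Let $d_\lambda=\min\{\lambda-1,\kappa-\lambda\}\ge1$. If $\re s>0$ or $|s|>1$, then
\[
1+\mu G_\lambda(s)=\frac{\det(sI-\sA_{\lambda+\mu})}{\det(sI-\sA_\lambda)}\ne0\qquad\text{for all }\mu\in[-d_\lambda,d_\lambda].
\]
On this domain, $d_\lambda G_\lambda$ therefore omits $(-\infty,-1]\cup[1,\infty)$. The map $w\mapsto2w/(1+w^2)$ takes the unit disc conformally onto the complement of these rays. So $d_\lambda G_\lambda=2W/(1+W^2)$, where $W$ is analytic, $|W|<1$ and $W(\infty)=0$.

Schwarz's lemma gives $|W(s)|\le1/|s|$ for $|s|>1$, which proves the bound for $|s|\ge5$. If $\re s=x\in(0,2]$, we apply the Schwarz--Pick lemma in the right half-plane to $s$ and $2+i\operatorname{Im}s$. This gives $(1+|W(s)|)/(1-|W(s)|)\le6/x$, and hence $|G_\lambda(s)|\le3/x$. Integrating $G_\lambda(s)e^{st}$ and $sG_\lambda(s)e^{st}$ around the boundary of $\{|s|\le2,\ \re s\le1/(2T)\}$ proves the bounds on $\sg_\lambda$.

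By the three-lines theorem, $\log m$ is convex. The last two claims follow from $m(\sigma+5)\le1/2$ and $m(\sigma)\le1$, where the latter is an equality when $\sigma>0$.
\end{proof}

\begin{lem}[Small gain]\label{lem::gain}
Suppose that $u=u_0-\sg*w$ and $\|w(t)\|\le d\|u(t)\|$ on $[0,T']$, where $T'\le T$ and $u$ is bounded. Let $\|u\|_\sigma=\sup_{t\le T'}e^{-\sigma t}\|u(t)\|$. Then $\|u\|_\sigma\lesssim\|u_0\|_\sigma$. In particular, if $u_0=-\sg*\phi$, then $\|u\|_\sigma\lesssim\int_0^{T'}\|\phi\|\,dt$.
\end{lem}
\begin{proof}
Let $x=\sigma+1/T$, and let $\|\cdot\|_2$ be the norm of $L^2([0,T'],e^{-2xt}dt)$. Parseval's identity gives $\|\sg*w\|_2\le m(x)\|u\|_2$. Hence $\|u\|_2\le CT\|u_0\|_2$ by Lemma~\ref{lem::kernel}. The Cauchy--Schwarz inequality and the bound on $\sg$ then give $\|\sg*w\|_\sigma\lesssim\|u\|_2\lesssim\|u_0\|_\sigma$.
\end{proof}

\begin{thm}[The pointwise IQC gives the complexity exponent]\label{thm::iqc}
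(a) For $0<\epsilon<1$, a deterministic algorithm solves the task in every dimension with at most $P^Ce^{\sigma T}/\epsilon$ gradient evaluations.

(b) If $\sigma T\ge C\log P$ and $\epsilon\le P^{-C}$, then every deterministic algorithm needs at least $e^{\sigma T}$ queries, and every randomized algorithm needs at least $e^{\sigma T/2}$. This holds already for infinitely differentiable costs on $\real^4$.
\end{thm}
\begin{proof}
(a) The map $N(y)=\nabla f(y)-\ell y$ is $d$-Lipschitz, and~\eqref{eq::LTI} is the linear system $\sA_\ell$ driven by $N(y)$. Evaluate this input on a grid of mesh $\Delta$, hold it constant between grid points, and solve the linear system exactly. Call the output $\hat y$.

The error $u=\hat y-y$ satisfies $u=-\sg*(w+\phi)$, where $w=N(\hat y)-N(y)$ and $\|\phi\|\le d\Delta(R+\sup\|\dot u\|)$. Lemmas~\ref{lem::kernel} and~\ref{lem::gain} give
\[
\sup\|u\|+\sup\|\dot u\|\lesssim e^{\sigma T}\Delta\,(R+\sup\|\dot u\|).
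\]
The mesh $\Delta=\epsilon P^{-C}e^{-\sigma T}$ therefore suffices.

(b) \emph{Step 1: a rotating Hessian attains the rate $\sigma$.} Identify $\real^2$ with $\mathbb C$. Choose $s_1=\sigma-1/T+i\varphi$ at which $m(\sigma-1/T)$ is attained, and let $\zeta=-1/G_\ell(s_1)$. By Lemma~\ref{lem::kernel}, $|\varphi|\le5$ and $|\zeta|\le d-d/(10T)$. The real-linear map $D(t)u=\zeta e^{2i\varphi t}\bar u$ is symmetric, with eigenvalues $\pm|\zeta|$.

The solution of $u=-\sg*(Du+\phi)$ is $u(t)=\int_0^tK(t,s)\phi(s)\,ds$, where the resolvent kernel satisfies
\[
K(t,s)+\sg(t-s)I=-\int_s^t\sg(t-t')D(t')K(t',s)\,dt'=-\int_s^tK(t,t')D(t')\sg(t'-s)\,dt'.
\]
The first identity and Lemma~\ref{lem::gain} give $\|K(t,s)\|\lesssim e^{\sigma(t-s)}$. The second then gives $\|\partial_sK(T,s)\|\lesssim e^{\sigma T}$.

The function $u_*(t)=e^{s_1t}$ satisfies $Du_*=\zeta u_*$. By the choice of $\zeta$,
\[
u_*=u_0-\sg*(Du_*),\qquad u_0(t)=-\zeta\int_{-\infty}^0\sg(t-s)e^{s_1s}\,ds .
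\]
Since $\re s_1\ge1/T$, we have $|u_0|\lesssim1$ on $[0,T]$. Also $u_*(T)-u_0(T)=\int_0^TK(T,s)D(s)u_0(s)\,ds$, and $|u_*(T)|=e^{\sigma T-1}$. As $\sigma T\ge C\log P$, it follows that $\max_s\|K(T,s)\|\gtrsim e^{\sigma T}$. By the bound on $\partial_sK$, there are unit vectors $\mathbf e,\mathbf e'$ and an interval $I\subset[0,T]$ with $P^{-C}\le|I|\le1$ such that
\begin{equation}\label{eq::K}
\langle\mathbf e,K(T,s)\mathbf e'\rangle\gtrsim e^{\sigma T}\qquad(s\in I).
\end{equation}

\emph{Step 2: a cost with this Hessian.} We need a smooth $\Xi:\mathbb C\to\real$ with $\|\nabla^2\Xi\|\le1$ that equals $\frac12\re u^2$ for $|u|\le1$ and is constant outside a disc. To construct it, consider
\[
u\mapsto\min_{w\in\mathbb C}\Big(\max\{2|\re w|,\,|w|^2-9\}+|u-w|^2\Big)-\tfrac12|u|^2 .
\]
The minimum is a convex function with $2$-Lipschitz gradient, so the displayed function has $1$-Lipschitz gradient. For $|u|\le1$, the minimizer is $i\operatorname{Im}u$ and the value is $\frac12\re u^2$. For $|u|\ge10$, the minimizer is $u/2$ and the value is $-9$. Radial mollification preserves harmonic functions, so mollifying and rescaling gives $\Xi$.

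Choose $\lambda_0\in[2,\kappa-1]$ such that $\sA_{\lambda_0}$ has an eigenvalue $s_0$ with real part $-r$. By observability, there is a corresponding eigenvector $\xi_0$ with $\sC\xi_0=1$. Let $\vartheta:\mathbb C\to\real$ be smooth, radial and nonincreasing in $|v|$, with $\vartheta(v)=-r^{-1}\log|v|$ for $1/4\le|v|\le2$ and with first two derivatives bounded by $C/r$. Then $\vartheta(e^{s_0t})=t$ on $[0,T]$, so $\vartheta$ serves as a clock.

Divide the middle half of $I$ into $J$ intervals $[\tau_j,\tau_j+\delta]$, where $\delta=|I|/(2J)$. Take $\chi_1,\chi_2$ as in the proof of Theorem~\ref{thm::lower}. For $\mathcal J\subset\{1,\dots,J\}$ and a new small parameter $\eta$, define on $\mathbb C^2$
\begin{align*}
f_{\mathcal J}(v,u)={}&\frac{\lambda_0}2|v|^2+\frac\ell2|u|^2+|\zeta|\eta^2\,\Xi\Big(e^{-i\varphi\vartheta(v)-i(\arg\zeta)/2}\,\frac u\eta\Big)\\
&+\eta\delta^2\sum_{j\in\mathcal J}\chi_1\Big(\frac{\vartheta(v)-\tau_j}\delta\Big)\chi_2\Big(\frac{\langle\mathbf e',u\rangle}\delta\Big).
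\end{align*}
The $uu$ block of the Hessian of the third term has norm at most $|\zeta|$. Its other blocks, and the Hessian of the last term, have norm $\lesssim\eta$. We take $\eta=P^{-C}$, with $C$ large compared with all the exponents implicit in $\lesssim$ in Steps 1--3. These exponents do not depend on $\eta$ or $\delta$. Then $f_{\mathcal J}\in\mathcal S_{1,\kappa}$, with minimizer $0$.

Start the state of $v$ at $\xi_0$ and the state of $u$ at zero. For $\mathcal J=\emptyset$, the output is $(e^{s_0t},0)$.

\emph{Step 3: the response to the bumps.} Let $\iota=\eta\delta^2|\mathcal J|$. We claim that
\begin{equation}\label{eq::response}
\iota e^{\sigma T}\le\eta^2\quad\Longrightarrow\quad|u(T)|\gtrsim\iota e^{\sigma T}.
\end{equation}
As long as $|u|\le\eta$, we have $|\nabla_vf_{\mathcal J}-\lambda_0v|\lesssim\eta^2$. By Lemma~\ref{lem::kernel}, $v-e^{s_0t}$ and its derivative have modulus $\lesssim\eta^2$. Hence
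\begin{equation}\label{eq::clock}
|\vartheta(v(t))-t|+\big|\tfrac d{dt}\vartheta(v(t))-1\big|\lesssim\eta^2 .
\end{equation}
In the same time range, $u=-\sg*(D(\vartheta(v))u+\phi)$, where $\phi=\eta\delta\sum_{j\in\mathcal J}\chi_1\chi_2'\,\mathbf e'$ is the force of the bumps. By~\eqref{eq::clock}, $\phi$ is supported in $I$ and $\int|\phi|\le2\iota$. Lemma~\ref{lem::gain} gives $\|u\|_\sigma\lesssim\iota$, so $|u|\lesssim\eta^2$. Thus $|u|$ never reaches $\eta$, and these estimates hold on all of $[0,T]$. Also $|\dot u|\lesssim\eta$, so the problem satisfies the required bounds with $R=2$.

Applying Lemma~\ref{lem::gain} from the left endpoint of $I$ gives $|u|\lesssim\iota\le\eta\delta$ on $I$. Hence $|u|\le\delta$ and $\chi_2'=1$ there. So $\phi$ is a nonnegative multiple of $\mathbf e'$, and $\int|\phi|\ge\iota/2$. Now
\[
u(T)=\int_0^TK(T,s)\phi(s)\,ds+\int_0^TK(T,s)\big[D(\vartheta(v(s)))-D(s)\big]u(s)\,ds .
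\]
The first term has modulus $\gtrsim\iota e^{\sigma T}$ by~\eqref{eq::K}. The second has modulus $\lesssim\eta^2\iota e^{\sigma T}$ by~\eqref{eq::clock}. This proves~\eqref{eq::response}.

\emph{Step 4: counting queries.} For a deterministic algorithm, take $J=2\lceil e^{\sigma T}/\eta\rceil$. If the algorithm makes at most $J/2$ queries on $f_\emptyset$, choose for $\mathcal J$ a set of $J/2$ bumps whose supports it misses. It returns the same answer for $f_\emptyset$ and $f_{\mathcal J}$. Since $c|I|^2\eta^2\le\iota e^{\sigma T}\le\eta^2$, the correct answers differ by at least $P^{-C}$, so the algorithm fails on one of them.

For a randomized algorithm, take $J=3\lceil(e^{\sigma T}/\eta)^{1/2}\rceil$ and let $\mathcal J$ range over singletons. The same bounds on $\iota e^{\sigma T}$ hold. The argument for Theorem~\ref{thm::lower}(b) shows that at least $J/3$ queries are needed.
\end{proof}

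\begin{cor}[Cost of solving the TM model]
Suppose that $k/\log\kappa\to\infty$ and $k\le\sqrt\kappa/2$. Let $\epsilon=\kappa^{-C}$, with $C$ fixed and sufficiently large. The deterministic query complexity of the task for~\eqref{eq::ODE} at time $T=kh$ is $e^{(2/5+o(1))k}$.
\end{cor}
\begin{proof}
Take $M=1$. The model is observable because $b\tau\ne1$. Its characteristic polynomial is $s^2+(b+a\tau\lambda)s+a\lambda$. As in Lemma~\ref{lem::scalar}, $\Omega\asymp\sqrt\kappa$ and $c\le r\le b/2+a\tau$. Thus $P\asymp\kappa^{3/2}$ and $T\in[1/\Omega,1/r]$.

Uniformly on each line $\re z=x>0$,
\[
d\,G_\ell(\sqrt L\,z)\longrightarrow\frac{1+z/\sqrt2}{2z^2+1+z/\sqrt2}.
\]
The modulus of this limit is less than, equal to, or greater than one according as
\[
\big(|z|^2-\sqrt2\,x\big)^2+\big(5x/\sqrt2-1\big)|z|^2
\]
is positive, zero, or negative. For $x>\sqrt2/5$, this expression is positive on the whole line. For $x<\sqrt2/5$, it is negative where $|z|^2=\sqrt2\,x$. Hence $\sigma/\sqrt L\to\sqrt2/5$ and $\sigma h\to2/5$. The claim follows from Theorem~\ref{thm::iqc}.
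\end{proof}

\section{Conclusion}

We have determined when the high-resolution ODE describes the TM method at its actual stepsize. For $\Lambda=o(\log^3\kappa)$, the modeling error is $\kappa^{-1/2+o(1)}$ for all time and in every dimension, and this accuracy requires the high-resolution correction. For $\Lambda\ge C\log^3\kappa$, the worst-case error is of order one, and no algorithm with a comparable number of queries can follow the model. Without a bound on $\Lambda$, the pointwise IQC gives the exact exponent of the deterministic cost of solving the model. These lower bounds concern trajectories in the worst case, and both systems still converge at accelerated rates on the hard costs. We have not determined the constant in the threshold or the exact exponent for randomized algorithms. It also remains open how far the threshold moves if the model may start from a different initial state, as in the shadowing formulation of~\cite{OL19}.

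\begin{thebibliography}{99}
\bibitem{Scoy18} B.~Van Scoy, R.~A. Freeman, and K.~M. Lynch, ``The fastest known globally convergent first-order method for minimizing strongly convex functions,'' \emph{IEEE Control Systems Letters}, vol.~2, 2018.
\bibitem{DT22} Y.~Drori and A.~Taylor, ``On the oracle complexity of smooth strongly convex minimization,'' \emph{Journal of Complexity}, vol.~68, 2022.
\bibitem{SBC16} W.~Su, S.~Boyd, and E.~J. Cand\`es, ``A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights,'' \emph{Journal of Machine Learning Research}, vol.~17, 2016.
\bibitem{Shi22} B.~Shi, S.~S. Du, M.~I. Jordan, and W.~J. Su, ``Understanding the acceleration phenomenon via high-resolution differential equations,'' \emph{Mathematical Programming}, vol.~195, 2022.
\bibitem{SGK20} B.~Sun, J.~George, and S.~Kia, ``High-resolution modeling of the fastest first-order optimization method for strongly convex functions,'' arXiv:2008.11199, 2020.
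\bibitem{Lu22} H.~Lu, ``An $O(s^r)$-resolution ODE framework for understanding discrete-time algorithms and applications to the linear convergence of minimax problems,'' \emph{Mathematical Programming}, vol.~194, 2022.
\bibitem{Mas25} H.~Maskan, K.~C. Zygalakis, A.~Eftekhari, and A.~Yurtsever, ``A unified model for high-resolution ODEs: New insights on accelerated methods,'' arXiv:2503.15136, 2025.
\bibitem{WL26} L.~Wang and H.~Luo, ``A unified high-resolution ODE framework for first-order methods,'' arXiv:2603.07075, 2026.
\bibitem{PS26} S.~Pokutta and B.~Stellato, ``The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization,'' arXiv:2610.15125, 2026.
\bibitem{PT26} D.~Pasechnyuk-Vilensky and M.~Tak\'a\v{c}, ``Exact (non-)accelerations of heavy-ball discretizations,'' arXiv:2611.13584, 2026.
\bibitem{OL19} A.~Orvieto and A.~Lucchi, ``Shadowing properties of optimization algorithms,'' in \emph{Advances in Neural Information Processing Systems}, 2019.
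\bibitem{AK21} A.~Attia and T.~Koren, ``Algorithmic instabilities of accelerated gradient descent,'' in \emph{Advances in Neural Information Processing Systems}, 2021.
\bibitem{CJS83} F.~Colombini, E.~Jannelli, and S.~Spagnolo, ``Well-posedness in the Gevrey classes of the Cauchy problem for a non-strictly hyperbolic equation with coefficients depending on time,'' \emph{Annali della Scuola Normale Superiore di Pisa}, vol.~10, 1983.
\bibitem{VG33} A.~Vitt and G.~Gorelik, ``Oscillations of an elastic pendulum as an example of the oscillations of two parametrically coupled linear systems,'' \emph{Zhurnal Tekhnicheskoi Fiziki}, vol.~3, 1933.
\bibitem{TWW88} J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski, \emph{Information-Based Complexity}. Academic Press, 1988.
\bibitem{Sha94} J.~S. Shamma, ``Robust stability with time-varying structured uncertainty,'' \emph{IEEE Transactions on Automatic Control}, vol.~39, 1994.
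\bibitem{MW66} W.~Magnus and S.~Winkler, \emph{Hill's Equation}. Interscience, 1966.
\bibitem{MJ20} M.~Muehlebach and M.~I. Jordan, ``Continuous-time lower bounds for gradient-based algorithms,'' arXiv:2002.03546, 2020.
\bibitem{LRP16} L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM Journal on Optimization}, vol.~26, 2016.
\end{thebibliography}

\end{document}
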